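\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large\bf An Elementary Proof of Strong Consistency\\[2pt]
for Latent Factor Density Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
A prior on densities can be obtained by evaluating a Gaussian process at a uniform latent variable and adding a normal residual. The main theorem of Kundu and Dunson (2011) states that, for a smooth process, the posterior is strongly consistent at a true density in the Kullback--Leibler support. We give a short, self-contained proof. Integration by parts bounds the $L_1$ error by the error of a histogram, and Hoeffding's inequality controls the histogram. The proof uses no metric entropy, no inequality for suprema of Gaussian processes and no truncation of the residual scale. It holds for every prior on that scale, and thereby also closes a gap in the original argument.

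\section*{1.\quad INTRODUCTION}

Nonlinear latent factor models offer a continuous alternative to discrete mixtures in Bayesian density estimation. With $\phi_\sigma$ denoting the $N(0,\sigma^2)$ density, they represent an unknown density as
\begin{equation}
f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma(y-\mu(x))\,dx. \label{eq:model}
\end{equation}
Kundu and Dunson (2011) placed a Gaussian process (GP) prior on $\mu$ and called the result a Gaussian process transfer (GPT) prior. Their main result, Theorem 4, asserts strong posterior consistency. It requires no particular rate of decay for the prior probability of small $\sigma$. Our numbering and comments refer to their preprint; we have not examined the journal version (Kundu and Dunson, 2014).

Their proof restricts $\mu$ and $\mu'$ to a sup-norm ball and bounds $\sigma$ from below. It takes entropy and Gaussian supremum bounds from Choi and Schervish (2004), transfers the entropy bound to the densities, and applies the consistency theorem of Ghosal, Ghosh and Ramamoorthi (1999). As Section 4 explains, this route needs tail conditions on $\sigma$ that the statement does not contain. Later work also restricts the scale. Pati, Bhattacharya and Dunson (2011) and Plummer et al.\ (2020) derived contraction rates by entropy methods, for smooth true densities and an inverse-gamma prior on $\sigma$. More recently, Bariletto and Walker (2026) proved consistency for general normal location mixtures, assuming a logarithmic moment and that the posterior excludes scales below the order $n^{-r}$ for some $r<1$. This covers the GPT with a gamma prior on $\sigma^{-2}$. Their result for unrestricted scale priors concerns discrete mixing measures with a conjugate base measure. We know of no earlier complete proof of the GPT theorem as stated.

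In this article, we prove the theorem by comparing histograms. Testing on a partition that is refined as the sample grows is an idea of Barron (1988, 1989); see also Chae and Walker (2017) on passing from a weaker distance to total variation. The final step of our proof is that of Schwartz (1965). Integration by parts away from the set where a derivative is small is standard in the study of image measures (Bally, Caramellino and Poly, 2019; Kosov and Zhukova, 2026).

What we add is a way to handle the remaining set. Where $\mu'$ and $\sigma$ are both small, the model sends its mass to a set of small length, as in the proof of Sard's (1942) theorem. The true density gives such a set little probability, so the histogram itself detects the excess. Small values of $\sigma$ therefore never have to be excluded.

\section*{2.\quad DENSITY ESTIMATION}

\subsection*{2.1.\quad Model Specification}

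The density (\ref{eq:model}) results from integrating out $x_i$ in
\[
y_i=\mu(x_i)+\epsilon_i,\qquad x_i\sim\mbox{Uniform}(0,1),\qquad \epsilon_i\sim N(0,\sigma^2),
\]
with $x_i$ and $\epsilon_i$ independent. Independent priors $\mu\sim\Pi^*$ and $\sigma\sim\nu$ induce a prior $\Pi$ on densities. We study the posterior when $y_1,y_2,\ldots$ are independent draws from a density $f_0$ on $\mathbb{R}$. We write $P_f$ for the distribution with density $f$, and $P_0$ for $P_{f_0}$.

\subsection*{2.2.\quad Prior Specification}

For the consistency theorem, $\nu$ is any probability distribution on $(0,\infty)$ and $\Pi^*=GP(m,c)$. As in Kundu and Dunson (2011), the mean $m$ is continuously differentiable on $[0,1]$, and the covariance $c$ has continuous partial derivatives up to order four on $[0,1]^2$.

The condition on $c$ makes $\mu-m$ twice continuously differentiable in mean square (Cram\'er and Leadbetter, 1967). Its second derivative $V$ is a centered Gaussian process, with $\mathrm{var}\,V(t)\le v$ for some constant $v>0$. Being mean-square continuous, $V$ can be taken jointly measurable, and then its paths are almost surely integrable. Integrating $V$ twice gives a version of $\mu$ with continuously differentiable paths such that
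\begin{equation}
\mu'(t)-\mu'(s)=m'(t)-m'(s)+\int_s^tV(x)\,dx. \label{eq:V}
\end{equation}
We use this version. By Fubini's theorem, any other jointly measurable version almost surely gives the same density (\ref{eq:model}).

\section*{3.\quad THEORETICAL PROPERTIES}

Let $KL(f_0,f)=\int f_0\log(f_0/f)$. We say that $f_0$ is in the KL support of $\Pi$ if $\Pi\{f:KL(f_0,f)<\epsilon\}>0$ for every $\epsilon>0$. This is the only hypothesis that the main theorem places on $f_0$.

For completeness, we first record when it holds. The following statement corresponds to Theorems 1 and 2 of Kundu and Dunson (2011); see Wu and Ghosal (2008) for general kernel mixtures. It is not used in the proof of consistency.

\begin{theorem}
Suppose that the quantile function $\mu_0$ of $f_0$ is bounded and that $\int f_0\log_+f_0<\infty$. If $\mu_0$ is in the $L_1$ support of $\Pi^*$ and $\nu(0,t)>0$ for all $t>0$, then $f_0$ is in the KL support of $\Pi$. The same is true with Laplace or Cauchy residuals.
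\end{theorem}

The integrability condition holds for bounded $f_0$. It cannot be dropped, since every $f_{\mu,\sigma}$ is bounded.

We now turn to consistency, for which we need some notation. For $h>0$, call the intervals $[lh,(l+1)h)$, $l\in\mathbb{Z}$, \emph{cells}. Let $\bar g$ be the function obtained by replacing $g$ with its average on each cell. The histogram distance is
\[
d_h(f,f_0)=\frac12\sum_{\text{cells }Q}|P_f(Q)-P_0(Q)|.
\]
It equals the maximum of $P_f(A)-P_0(A)$ over unions $A$ of cells, and likewise that of $P_0(A)-P_f(A)$. Let $\rho(t)$ be the supremum of $P_0(A)$ over sets $A$ of Lebesgue measure at most $t$. For every density $f_0$,
\begin{equation}
\lim_{t\to0}\rho(t)=0,\qquad \lim_{h\to0}\|f_0-\bar f_0\|_1=0. \label{eq:limits}
\end{equation}
The first limit is absolute continuity. The second is clear for continuous functions of compact support, and extends to $L_1$ because averaging is a contraction.

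Finally, divide $[0,1]$ into intervals $I_1,\ldots,I_k$ of length $1/k$, with midpoints $t_1,\ldots,t_k$. The transfer functions with nearly constant slope on each interval form the set
\[
S_{k,\eta}=\big\{\mu\in C^1[0,1]:\ |\mu'(x)-\mu'(t_j)|\le\eta^2\ \text{ for all $j$ and all } x\in I_j\big\}.
\]
For these functions, the histogram distance controls the $L_1$ distance uniformly in $\sigma$.

\begin{theorem}
Let $0<\eta<1$, $k\ge1$ and $h=\eta^2/k$. For any $\mu\in S_{k,\eta}$, any $\sigma>0$ and any density $f_0$,
\begin{equation}
\tfrac12\|f_{\mu,\sigma}-f_0\|_1\le 3\,d_h(f_{\mu,\sigma},f_0)+2\eta+2\rho(6\eta)+\|f_0-\bar f_0\|_1. \label{eq:key}
\end{equation}
\end{theorem}

We apply Theorem 2 with $k=\lceil\sqrt n\,\rceil$. The complement of $S_{k,\eta}$ then has exponentially small prior probability. A bounded interval meets only $O(\sqrt n)$ cells, so the sample estimates the probabilities of all their unions at once. This gives the main theorem.

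\begin{theorem}
Let $\mu\sim GP(m,c)$, where $m$ is continuously differentiable and $c$ has continuous fourth derivatives. Let $\nu$ be any prior on $(0,\infty)$, and let $f_0$ be any density in the KL support of $\Pi$. For every $\epsilon>0$ there is $b>0$ such that, almost surely under $f_0$,
\[
\Pi\big(\|f-f_0\|_1\ge\epsilon\mid y_1,\ldots,y_n\big)\le e^{-bn}\quad\text{for all large } n.
\]
\end{theorem}

Theorem 3 contains Theorem 4 of Kundu and Dunson (2011). The assumptions on the GP are the same, while their condition on $\nu$ and their regularity conditions on $f_0$ are not needed.

\section*{4.\quad DISCUSSION}

The simplification comes from counting unions of cells instead of covering a set of densities. The same cells serve for all $(\mu,\sigma)$, so there is no need to bound $\|\mu\|_\infty$, $\|\mu'\|_\infty$ or $\sigma$. The GP enters only through (\ref{eq:V}) and the marginal variances of $V$.

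Some change of method is also necessary. Kundu and Dunson (2011) use a sieve on which $\|\mu\|_\infty,\|\mu'\|_\infty<M_n$ and $\sigma\ge L_n$, where $\nu(0,L_n)$ is exponentially small. Their display (13) bounds the entropy at radius $\delta/L_n$ by $K_1M_n/\delta$, and infers the bound $K_1M_nL_n/\delta$ at radius $\delta$. The substitution actually gives $K_1M_n/(L_n\delta)$, which need not be $O(n)$.

No other sieve repairs this for all $\nu$. Take $m=0$ and $c=1$, so that every density drawn from the prior is normal, and let $\nu\{2^{-j}\}$ be proportional to $1/(j\log^2j)$ for $j\ge2$. Two normal densities whose standard deviations differ by a factor of at least two are more than $1/2$ apart in $L_1$. Indeed, the interval within one standard deviation of the mean of the narrower density has probability above $0.68$ under that density and below $0.39$ under the other. A set covered by $N$ balls of radius $1/4$ thus involves at most $N$ scales, and omits prior mass at least a constant times $1/\log(N+2)$. If $\log N=O(n)$, this mass is not exponentially small. The conditions of Ghosal, Ghosh and Ramamoorthi (1999) therefore fail for this prior, although Theorem 3 applies to it.

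Like the original statement, Theorem 3 concerns a fixed covariance function and a fixed $\epsilon$. It does not give the contraction rates that are available under stronger assumptions.

\section*{APPENDIX: PROOF OF RESULTS}

\noindent{\bf Proof of Theorem 1} (not needed for Theorems 2 and 3):\\
Write the residual density as $\Gamma_\sigma(y)=\Gamma(y/\sigma)/\sigma$. In all three cases $\Gamma$ is positive and Lipschitz. Let $f_0$ vanish outside $[-R,R]$, and put $g_\sigma=f_{\mu_0,\sigma}=\Gamma_\sigma*f_0$. With cells of width $\sigma\le1$ and $\gamma=\min_{[-1,1]}\Gamma$, we have $g_\sigma\ge\gamma\bar f_0$. Summing over the cells of positive probability gives $\int f_0/g_\sigma\le(2R+2)/\gamma$. Hence the functions
\[
\log_+(f_0/g_\sigma)\le\log_+f_0+\log_+(1/g_\sigma),\qquad 0<\sigma\le1,
\]
are uniformly integrable under $P_0$. They tend to zero in $P_0$-probability as $\sigma\to0$, because $g_\sigma\to f_0$ in $L_1$. Thus $KL(f_0,g_\sigma)\to0$.

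Given $\epsilon>0$, choose $\sigma_0>0$ in the support of $\nu$ with $KL(f_0,g_{\sigma_0})<\epsilon$. As $\|\mu-\mu_0\|_1\to0$ and $\sigma\to\sigma_0$, the Lipschitz property gives $f_{\mu,\sigma}\to g_{\sigma_0}$ uniformly on $[-R,R]$, where $g_{\sigma_0}$ is bounded away from zero. So $KL(f_0,f_{\mu,\sigma})<\epsilon$ on a neighborhood of $(\mu_0,\sigma_0)$, which has positive prior probability. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem 2}:\\
Write $f=f_{\mu,\sigma}$ and $d=d_h(f,f_0)$. Let $s$ be the indicator of $\{f>f_0\}$ and put $u=s-\bar s$. Then $|u|\le1$, and $u$ integrates to zero over each cell. Its primitive $U(y)=\int_0^yu$ is $1$-Lipschitz and vanishes at the multiples of $h$, so $|U|\le h/2$. Since $\int u\bar f_0=0$, and $\bar s$ is constant on cells with values in $[0,1]$,
\begin{align}
\tfrac12\|f-f_0\|_1=\int s(f-f_0)&=\int\bar s(f-f_0)-\int u(f_0-\bar f_0)+\int uf \nonumber\\
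&\le d+\|f_0-\bar f_0\|_1+\sum_{j=1}^kT_j, \label{eq:split}
\end{align}
where
\[
T_j=\int_{I_j}\int_{\mathbb{R}}u(\mu(x)+z)\,\phi_\sigma(z)\,dz\,dx.
\]
Put $a_j=\mu'(t_j)$. There are three cases.

\medskip
\emph{Wide residual: $\sigma\ge\eta/k$.} Integrating by parts in $z$, the inner integral is at most $(h/2)\int|\phi_\sigma'|\le h/\sigma\le\eta$ in absolute value. Hence $|T_j|\le\eta/k$.

\medskip
\emph{Steep transfer function: $|a_j|\ge\eta$.} Here $\mu'$ does not vanish on $I_j$. For each $z$, writing $a_j=\mu'+(a_j-\mu')$ and substituting $y=\mu(x)+z$ in the first term gives
\[
a_j\int_{I_j}u(\mu(x)+z)\,dx=\Big[U(\mu(x)+z)\Big]_{x=(j-1)/k}^{x=j/k}+\int_{I_j}(a_j-\mu'(x))\,u(\mu(x)+z)\,dx.
\]
The right side is at most $h+\eta^2/k=2\eta^2/k$ in absolute value. Hence $|T_j|\le2\eta/k$.

\medskip
\emph{Neither.} Let $J$ be the set of remaining indices. We use $|T_j|\le1/k$ and bound $|J|$. For $j\in J$ we have $\sigma<\eta/k$ and $|\mu'|\le2\eta$ on $I_j$, so
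\[
|\mu(x)+z-\mu(t_j)|\le2\eta/k\qquad\text{whenever $x\in I_j$ and $|z|\le\sigma$}.
\]
Let $A$ be the union of the cells that meet one of the intervals $[\mu(t_j)-2\eta/k,\ \mu(t_j)+2\eta/k]$, $j\in J$. Its length is at most $k(4\eta/k+2h)\le6\eta$. The residual lies in $[-\sigma,\sigma]$ with probability greater than $1/2$, so
\[
\frac{|J|}{2k}\le P_f(A)\le P_0(A)+d\le\rho(6\eta)+d.
\]

Together the three cases give $\sum_jT_j\le2\eta+|J|/k\le2\eta+2\rho(6\eta)+2d$. Substituting in (\ref{eq:split}) proves (\ref{eq:key}). \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem 3}:\\
Put $\delta=\epsilon/20$. Fix $\eta\in(0,1)$ with $2\eta+2\rho(6\eta)<\delta$, and $R>0$ with $P_0([-R,R])\ge1-\delta$. Let $k=\lceil\sqrt n\,\rceil$ and $h=\eta^2/k$. Throughout, $n$ is sufficiently large.

\medskip
\emph{Step 1: the prior.} By uniform continuity, $m'$ varies by at most $\eta^2/2$ on each $I_j$. By (\ref{eq:V}), $\mu\notin S_{k,\eta}$ then forces $\int_{I_j}|V|>\eta^2/2$ for some $j$. Since $V(x)$ is centered normal with variance at most $v$, Jensen's inequality gives
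\[
E\exp\bigg\{\frac1{4v}\Big(k\int_{I_j}|V|\Big)^2\bigg\}\le k\int_{I_j}E\exp\Big\{\frac{V(x)^2}{4v}\Big\}\,dx\le\sqrt2.
\]
By Markov's inequality and a sum over $j$,
\begin{equation}
\Pi^*(S_{k,\eta}^c)\le\sqrt2\,k\,e^{-\eta^4n/(16v)}. \label{eq:prior}
\end{equation}

\emph{Step 2: the test.} At most $2R/h+2=O(\sqrt n)$ cells meet $[-R,R]$. Let $\mathcal{A}_n$ be the family of their $e^{O(\sqrt n)}$ unions. With $\hat P_n$ the empirical distribution, define the event
\[
G_n=\big\{\hat P_n(A)\ge P_0(A)-\delta\ \text{ for all } A\in\mathcal{A}_n\big\}.
\]
Hoeffding's (1963) inequality says that a sample proportion deviates from its mean by $\delta$ or more, in a given direction, with probability at most $e^{-2n\delta^2}$. So $P_0^n(G_n^c)\le|\mathcal{A}_n|e^{-2n\delta^2}$ is summable, and almost surely $G_n$ occurs for all large $n$.

Now let $f=f_{\mu,\sigma}$ with $\mu\in S_{k,\eta}$ and $\|f-f_0\|_1\ge\epsilon$. By (\ref{eq:limits}) and (\ref{eq:key}), $10\delta\le3d_h(f,f_0)+\delta$. Hence $P_0-P_f$ is at least $3\delta$ on some union of cells. Discarding the cells that miss $[-R,R]$ leaves a set $A\in\mathcal{A}_n$ with $P_0(A)-P_f(A)\ge2\delta$. On $G_n$ we then have $\hat P_n(A)\ge P_f(A)+\delta$, and so
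\begin{equation}
P_f^n(G_n)\le e^{-2n\delta^2}. \label{eq:test}
\end{equation}

\emph{Step 3: Bayes' formula} (Schwartz, 1965). Let $\Lambda_n(f)=\prod_{i=1}^nf(y_i)/f_0(y_i)$. The posterior probability in the theorem is $N_n/D_n$, where
\[
N_n=\int_{\|f-f_0\|_1\ge\epsilon}\Lambda_n\,d\Pi,\qquad D_n=\int\Lambda_n\,d\Pi.
\]
By Fubini's theorem, (\ref{eq:test}) and (\ref{eq:prior}), there is $b>0$ such that
\[
E_{f_0}(N_n1_{G_n})\le\int_{\|f-f_0\|_1\ge\epsilon}P_f^n(G_n)\,\Pi(df)\le e^{-2n\delta^2}+\Pi^*(S_{k,\eta}^c)\le e^{-3bn}.
\]
Markov's inequality, the Borel--Cantelli lemma and the eventual occurrence of $G_n$ show that, almost surely, $N_n\le e^{-2bn}$ for all large $n$.

The set $B=\{f:KL(f_0,f)<b\}$ has positive prior probability. Let $\Pi_B$ be the prior conditioned on $B$. By Jensen's inequality and the strong law of large numbers, almost surely,
\[
\frac1n\log\frac{D_n}{\Pi(B)}\ge\frac1n\sum_{i=1}^n\int\log\frac{f(y_i)}{f_0(y_i)}\,\Pi_B(df)\longrightarrow-\int KL(f_0,f)\,\Pi_B(df)>-b.
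\]
The summands are integrable because $\int f_0|\log(f/f_0)|\le KL(f_0,f)+2$. Thus $D_n\ge e^{-bn}$, and hence $N_n/D_n\le e^{-bn}$, for all large $n$. \hfill$\square$

\section*{REFERENCES}
\begin{small}
\begin{description}
\item Bally, V., Caramellino, L. and Poly, G. (2019). Regularization lemmas and convergence in total variation. arXiv:1907.12328.
\item Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389.
\item Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.
\item Barron, A. R. (1989). Uniformly powerful goodness of fit tests. \emph{Ann. Statist.} 17, 107--124.
\item Chae, M. and Walker, S. G. (2017). A novel approach to Bayesian consistency. \emph{Electron. J. Statist.} 11, 4723--4745.
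\item Choi, T. and Schervish, M. J. (2004). Posterior consistency in nonparametric regression problems under Gaussian process priors. Technical Report 809, Carnegie Mellon University.
\item Cram\'er, H. and Leadbetter, M. R. (1967). \emph{Stationary and Related Stochastic Processes}. Wiley.
\item Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. \emph{Ann. Statist.} 27, 143--158.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Kosov, E. and Zhukova, A. (2026). Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.
\item Kundu, S. and Dunson, D. B. (2011). Latent factor models for density estimation. arXiv:1108.2720.
\item Kundu, S. and Dunson, D. B. (2014). Latent factor models for density estimation. \emph{Biometrika} 101, 641--654.
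\item Pati, D., Bhattacharya, A. and Dunson, D. B. (2011). Posterior convergence rates in non-linear latent variable models. arXiv:1109.5000.
\item Plummer, S., Zhou, S., Bhattacharya, A., Dunson, D. and Pati, D. (2020). Statistical guarantees for transformation based models with applications to implicit variational inference. arXiv:2010.14056.
\item Sard, A. (1942). The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.} 48, 883--890.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\item Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. \emph{Electron. J. Statist.} 2, 298--331.
\end{description}
\end{small}

\end{document}
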